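# SEQUENTIAL DENSITY ESTIMATION WHEN THE ERROR IN THE POINT EXCEEDS THE BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $\hat f_n$ be a kernel or recursive kernel estimator of a univariate density $f$, with bandwidth $\varepsilon_n$, and let $T_n$ estimate a point $x_0$. Carroll proved that $\hat f_N(T_N)$ is asymptotically normal for random $N$ with $N/n\to1$, under conditions which force $T_n-x_0=o(\varepsilon_n)$. We remove this rate condition for strongly consistent $T_n$ that can be recovered, to within $o(\varepsilon_n)$, from data grouped into cells much longer than $\varepsilon_n\log n$. For such $T_n$, under mild conditions on $f$, the kernel and the bandwidth, the normal limit holds for every $N$ in a window of length $o(n)$ about $n$ if and only if $T_m$ moves by $o_P(\varepsilon_n)$ across the window.

We then take $f$ smooth, a second order kernel, $\varepsilon_n=cn^{-\gamma}$ with $1/5<\gamma<1$, and $T_n$ the sample mean (of finite variance) or a sample quantile. The normal limit holds for all $N$ with $N/n\to1$ exactly when $\gamma\le1/2$. Carroll's fixed-width rule, started from a slowly growing initial sample, has the prescribed limiting coverage for $\gamma<3/5$ and limiting coverage zero for $\gamma>3/5$. At $\gamma=3/5$ the limit law is that of a first passage time.

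## Introduction

Let $X_1,X_2,\dots$ be independent with density $f$. Suppose that $f(x_0)$ is wanted at a point, such as the median or the mode, which must itself be estimated by $T_m=T_m(X_1,\dots,X_m)$. For a density estimator $\hat f_m$ with bandwidth $\varepsilon_m$, put $\mu_m(x)=E\hat f_m(x)$ and

$$Z_m(x)=(m\varepsilon_m)^{1/2}\big(\hat f_m(x)-\mu_m(x)\big).\tag{1.1}$$

Carroll (1975, Theorems 2.1 and 3.1) showed that $Z_{N(d)}(T_{N(d)})$ is asymptotically normal when $N(d)/n(d)\to1$ in probability, for constants $n(d)\to\infty$. His conditions require $T_m-x_0=o(\varepsilon_m)$ almost surely, and his proof replaces $T_m$ by $x_0$.

Later work has mainly treated a known point. Stute (1983) studied kernel estimators under random sample sizes, Isogai (1992) weakened the conditions on $N(d)$ for multivariate recursive estimators, and Fotopoulos (1992) gave rates of convergence. For nonrandom sample sizes, an error of order $o_P(\varepsilon_m)$ in the point can be absorbed by the equicontinuity of local empirical processes (Einmahl and Mason (1997)). The central limit theorem of Mokkadem, Pelletier and Thiam (2011) for the height of the mode lies in this range. The general results of van der Vaart and Wellner (2007) likewise replace an estimated index by its limit. One exception, again for nonrandom sample sizes, is the estimator based on a single spacing of order statistics (Bloch and Gastwirth (1968)), whose law is explicit.

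When the error in $T_m$ is much larger than $\varepsilon_m$, the variables $Z_m(T_m)$ and $Z_m(x_0)$ depend essentially on different observations, and no such replacement is possible. We condition instead on a grouped version of the data. The grouping is fine enough to locate $T_m$, yet coarse enough to leave the local fluctuations of $\hat f_m$ random. Conditioning on the part of the data that determines a selection is a familiar idea in selective inference (Fithian, Sun and Taylor (2014)).

Section 2 gives a limit theorem with no rate condition on $T_m$ and, for the class of estimators described in the Summary, a necessary and sufficient condition on the sample size. Aldous (1978) showed that Anscombe's (1952) condition is necessary for an abstract random index theorem. Our condition concerns $T_m$ alone, and is necessary even if only stopping times are allowed. Section 3 treats particular $T_m$ and shows that the required cell length is sharp. Section 4 treats the fixed-width rule. Proofs are collected at the end of each section.

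## Kernel and Recursive Estimators

We treat together the estimators

$$\hat f_m(x)=\frac1m\sum_{i=1}^m g_{mi}(x,X_i),\qquad g_{mi}(x,y)=\varepsilon_{mi}^{-1}K\big((x-y)/\varepsilon_{mi}\big).$$

Here $\varepsilon_{mi}=\varepsilon_m$ for the kernel estimator of Rosenblatt (1956) and Parzen (1962), and $\varepsilon_{mi}=\varepsilon_i$ for the recursive estimator of Yamato (1971). The following conditions are assumed throughout.

**(A1)** $f$ is bounded, and is continuous and positive at $x_0$.

**(A2)** $\varepsilon_m$ is nonincreasing and regularly varying with index $-\gamma$, $0<\gamma\le1$, and $m\varepsilon_m\to\infty$.

**(A3)** $K$ is integrable, $\int K=1$, $|K(y)|\le C/(1+|y|)$, and $K$ is either uniformly Hölder continuous or of bounded variation.

Let $\rho_K(u)=\int K(y)K(y+u)\,dy/\int K^2$. For the kernel estimator put $b=\int K^2$ and $\rho=\rho_K$. For the recursive estimator put

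$$b=(1+\gamma)^{-1}\int K^2,\qquad \rho(u)=(1+\gamma)\int_0^1s^\gamma\rho_K(us^\gamma)\,ds .$$

In both cases $\sigma^2=bf(x_0)$. The function $\rho$ is continuous and vanishes at infinity, and $\rho(u)<1$ for $u\ne0$ because $K$ is not periodic.

Limits are taken as $d\to0$, with $n=n(d)\to\infty$ and $\varepsilon=\varepsilon_n$. The letter $C$ denotes various constants.

**DEFINITION 2.1.** Fix $\eta>0$ such that $f\ge f(x_0)/2$ within $3\eta$ of $x_0$. Let $\ell=\ell(d)$ satisfy

$$\ell\to0,\qquad \ell/(\varepsilon\log n)\to\infty .\tag{2.1}$$

The *cells* are the intervals $[j\ell,(j+1)\ell)$ which meet $[x_0-2\eta,x_0+2\eta]$, and $U$ is their union. Let $Y_i$ be the midpoint of the cell containing $X_i$ if $X_i\in U$, and let $Y_i=X_i$ otherwise. We call $\mathcal G=\sigma(Y_1,Y_2,\dots)$ a *grouping*, and write

$$R_m(x)=E\big(Z_m(x)\mid\mathcal G\big),\qquad V_m(x)=Z_m(x)-R_m(x).$$

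Given $\mathcal G$ the observations are independent, and each one in $U$ has a density at most $C/\ell$ on its cell.

Fix $A\ge2$ and let $I$ be the set of integers in $[n/A,An]$. Put $c_m=(\varepsilon_m/m)^{1/2}$, and let $n_J(m)$ be the number of $X_1,\dots,X_m$ in the cell $J$. The first lemma shows that the grouped data carry almost none of the fluctuation of $Z_m$.

**LEMMA 2.1.** *There are events $E\in\mathcal G$, with probability tending to one, on which the following hold uniformly in the cells $J$, in $0\le k\le m$, in $m\in I$, and in $x,x'$ within $\eta$ of $x_0$.*

*(a) $|n_J(m)-n_J(k)-(m-k)P(X_1\in J)|\le C(n\ell\log n)^{1/2}=o(n\ell)$.*

*(b) $|R_m(x)|\le C(\varepsilon\log n/\ell)^{1/2}=o(1)$.*

*(c) $\operatorname{Cov}(V_m(x),V_m(x')\mid\mathcal G)=C_m(x,x')+o(1)$, where $C_m(x,x')=c_m^2\sum_{i\le m}E\,g_{mi}(x,X_i)g_{mi}(x',X_i)$.*

*Moreover, if $\gamma<1$, then $\sup_{|x-x_0|\le\eta}|Z_m(x)|=O((\log m)^{1/2})$ almost surely.*

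**LEMMA 2.2.** *Let $m(s)$ be the element of $I$ nearest to $ns$. Conditionally on $\mathcal G$, the process*

$$V_{m(s)}(x+u\varepsilon),\qquad 1/A\le s\le A,\quad |u|\le A,$$

*is asymptotically equicontinuous in probability, and the expectation of its supremum norm is bounded. Both statements hold uniformly on $E$ and in $|x-x_0|\le\eta/2$.*

**LEMMA 2.3.** *Let the positive integer $M$ and the points $\tau,\tau^1,\dots,\tau^k$ be $\mathcal G$-measurable. Suppose that $\log(M/n)=O_P(1)$ and that the points tend to $x_0$ in probability.*

*(a) For any random $N$ and $T$ with $N/M\to1$ and $(T-\tau)/\varepsilon\to0$ in probability, $Z_N(T)-Z_M(\tau)\to0$ in probability.*

*(b) For real $t_1,\dots,t_k$, in probability,*

$$E\Big(e^{i\sum_j t_jZ_M(\tau^j)}\,\Big|\,\mathcal G\Big)-\exp\Big\{-\frac{\sigma^2}2\sum_{j,l}t_jt_l\,\rho\Big(\frac{\tau^j-\tau^l}{\varepsilon_M}\Big)\Big\}\to0 .$$

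**THEOREM 2.1.** *Let $N=N(d)$ be positive and integer-valued. Suppose that for some grouping there are $\mathcal G$-measurable $M$ and $\tau$, with $\log(M/n)=O_P(1)$, such that in probability*

$$\tau\to x_0,\qquad N/M\to1,\qquad (T_N-\tau)/\varepsilon\to0 .$$

*Then*

$$Z_N(T_N)\xrightarrow{L}\mathcal N(0,\sigma^2).\tag{2.2}$$

**REMARK 2.1.** The point $\tau$ may approach $x_0$ arbitrarily slowly. The special choice $M=n$, $\tau=x_0$, $\ell=\varepsilon\log^2n$ recovers Carroll's Theorems 2.1 and 3.1 for all kernels and bandwidths satisfying (A2) and (A3).

One may also allow $N/n\to\Lambda$ in probability, where $\Lambda$ is a positive function of the observations, as in Rényi (1960). Indeed, $\Lambda$ is a limit in probability of continuous functions of finitely many $X_i$, and $Y_i\to X_i$, so a suitable $M$ exists.

**DEFINITION 2.2.** The sequence $\{T_m\}$ is *coarse* if $T_m\to x_0$ almost surely and if there are a grouping and statistics $\tau_m=\tau_m^{(d)}(Y_1,\dots,Y_m)$ with

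$$\max_{n/2\le m\le2n}|T_m-\tau_m|=o_P(\varepsilon).$$

**THEOREM 2.2.** *Let $\{T_m\}$ be coarse, and let $w=w(d)=o(n)$ be positive integers. The following are equivalent.*

*(i) (2.2) holds for every $N$ with $P(|N-n|\le w)\to1$.*

*(ii) (2.2) holds for every stopping time $N$ with $|N-n|\le w$.*

*(iii) $\max_{|m-n|\le w}|T_m-T_n|=o_P(\varepsilon)$.*

**REMARK 2.2.** Within this class, the distance from $T_n$ to $x_0$ is irrelevant to (2.2). What matters is how far the estimator moves while the sample size is being decided.

To centre at $f(x_0)$ we add the usual bias condition.

**(A4)** $f$ has bounded first and second derivatives, $\int yK(y)\,dy=0$, $\int y^2|K(y)|\,dy<\infty$, and $m\varepsilon_m^5\to0$.

**COROLLARY 2.1.** *Under (A4), $(m\varepsilon_m)^{1/2}\sup_x|\mu_m(x)-f(x)|\to0$. Hence, if the conditions of Theorem 2.1 hold and $f(T_N)-f(x_0)=o_P((n\varepsilon)^{-1/2})$, then*

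$$(N\varepsilon_N)^{1/2}\big(\hat f_N(T_N)-f(x_0)\big)\xrightarrow{L}\mathcal N(0,\sigma^2).$$

**PROOF OF LEMMA 2.1.** For $0<\delta\le\frac12$ let

$$\omega_\delta(y)=\sup\{|K(y')-K(y)|:|y'-y|\le\delta(1+|y|)\}.$$

Then, for some $0<a\le1$,

$$\omega_\delta(y)\le C/(1+|y|),\qquad\int\omega_\delta^2\le C\delta^a.\tag{2.3}$$

The first bound follows from (A3). For the second, the range $|y|>L$ contributes at most $C/L$. The range $|y|\le L$ contributes at most $CL(\delta L)^{2p}$ if $K$ is Hölder of order $p$, and at most $C\delta L$ if $K$ has bounded variation. Take $L$ to be a small power of $1/\delta$.

We use Bernstein's inequality in the following form. Let $\xi_1,\dots,\xi_m$ be independent, with $m\le An$, $|\xi_i|\le Cr$, $E|\xi_i|\le C$ and $1\le r\le n/\log n$. Then for each $p$, outside an event of probability $n^{-p}$,

$$\Big|\sum(\xi_i-E\xi_i)\Big|\le C_p(nr\log n)^{1/2}.\tag{2.4}$$

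We may therefore apply (2.4) simultaneously to polynomially many sums. Taking $r=1/\ell$ and $\xi_i=\ell^{-1}1\{X_i\in J\}$ gives (a).

Write a bar for conditional expectation given $Y_i$, and put $g=g_{mi}(x,\cdot)$ and $g'=g_{mi}(x',\cdot)$. Since $\varepsilon_{mi}\ge\varepsilon/C$,

$$\int|g|\le C,\qquad\int g^2\le C/\varepsilon,\qquad |g|\le C/\varepsilon,\qquad |g|\le C\ \text{ off }U .$$

Thus $\bar g$, $|\bar g|$ and $\varepsilon\,\overline{gg'}$ satisfy the conditions of (2.4) with $r=1/\ell$. Apply (2.4) to them for all $x,x'$ in a grid of mesh $n^{-q}$. As $c_m\asymp(\varepsilon/n)^{1/2}$, this gives (b) on the grid. It also gives

$$c_m^2\sum_i\overline{gg'}=C_m(x,x')+O\big((\log n/(n\ell))^{1/2}\big),\qquad c_m^2\sum_i|\bar g\,\bar g'|\le C\varepsilon/\ell ,$$

which prove (c) on the grid.

If $x^*$ is the grid point nearest $x$, then

$$|g_{mi}(x,y)-g_{mi}(x^*,y)|\le\phi_i(y):=\varepsilon_{mi}^{-1}\omega_\delta\big((x^*-y)/\varepsilon_{mi}\big),\qquad\delta=n^{1-q}.$$

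By (2.3) we can fix $q$ so large that $\int\phi_i^2\le n^{-2}$. Then $E\phi_i(X_i)\le C/n$. Also $\bar\phi_i\le C$, by the Schwarz inequality on the cells and by (2.3) off $U$. Applying (2.4) to the $\bar\phi_i$ extends (b) to all $x$. The conditional variance of $V_m(x)-V_m(x^*)$ is at most $C\varepsilon n^{-2}/\ell$, which extends (c).

For the last assertion, apply (2.4) with $m=n$ and $r=1/\varepsilon$ directly to $g$ and $\phi_i$, and use the Borel–Cantelli lemma. ∎

**PROOF OF LEMMA 2.2.** It suffices to consider an arbitrary sequence of points $x$ and of values of the grouped data in $E$. All expectations in this proof are conditional. The process is $\sum_i(\xi_i-E\xi_i)$, where, with $m=m(s)$,

$$\xi_i(s,u)=c_m\,g_{mi}(x+u\varepsilon,X_i)\,1\{i\le m,\ X_i\in U\}.$$

We use the following case of the bracketing theorem for independent processes (van der Vaart and Wellner (1996), Theorem 2.11.9). The centred sum is asymptotically tight provided that:

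1. the $\xi_i$ are uniformly bounded by constants tending to zero;
2. $\sum_iE(\xi_i(\theta)-\xi_i(\theta'))^2\to0$ uniformly over $|\theta-\theta'|\le\delta_d$, whenever $\delta_d\to0$;
3. for each small $\zeta$ the index set has a partition, which may depend on $d$, into at most $C\zeta^{-C}$ sets, on each of which $\sum_iE(\operatorname{osc}\xi_i)^2\le\zeta^2$.

By (A3),

$$|\xi_i|\le e_i:=\frac{C(\varepsilon/n)^{1/2}}{\varepsilon+|x-X_i|}\,1\{X_i\in U\}\le C(n\varepsilon)^{-1/2},$$

which gives condition 1. For $X_i\in U$ let $k_i=1+[D_i/\ell]$, where $D_i$ is the distance from $x$ to the cell of $X_i$. Integrating over that cell gives

$$Ee_i^2\le Cv_i,\qquad v_i:=(n\ell)^{-1}k_i^{-2}\,1\{X_i\in U\}.$$

Each value of $k_i$ corresponds to at most three cells, and by Lemma 2.1(a) each cell holds at most $Cn\ell$ of the observations concerned. Consequently

$$t(m)=\log(1/c_m)+\log(1/\varepsilon_m)+\sum_{i\le m}v_i,$$

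a sum of three nondecreasing terms, increases by at most $C$ over $I$. Regular variation and Lemma 2.1(a) also show that $t(m)-t(m')\to0$ uniformly over $|m-m'|\le\delta_dn+1$.

Consider a set of indices on which $t(m)$ and $u$ each vary by at most a small $\delta$. Let $m_0$ and $m_1$ be the least and greatest values of $m$ on it, and let $(m_0,u_0)$ belong to it. The terms with $m_0<i\le m_1$ contribute at most $C\sum_{m_0<i\le m_1}v_i\le C\delta$ to $\sum E(\operatorname{osc}\xi_i)^2$.

For $i\le m_0$, the factor $c_m/\varepsilon_{mi}$ changes by a ratio $1+O(\delta)$. The argument of $K$ differs from $z_i=(x+u_0\varepsilon-X_i)/\varepsilon_{m_0i}$ by at most $C\delta(1+|z_i|)$. Therefore

$$\operatorname{osc}\xi_i\le C\delta e_i+Cc_{m_0}\varepsilon_{m_0i}^{-1}\,\omega_{C\delta}(z_i)\,1\{X_i\in U\}.$$

By (2.3) the right side has second moment at most $C\delta^a/(n\ell)$. Since also $\operatorname{osc}\xi_i\le2e_i$, summing cell by cell gives

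$$\sum_iE(\operatorname{osc}\xi_i)^2\le C\delta+C\sum_{k\ge1}\min(\delta^a,k^{-2})\le C\delta^{a/2}.$$

This proves condition 2. It also proves condition 3, because $C\delta^{-2}$ such sets cover the index set.

Every subsequential limit is a tight Gaussian process, by condition 1 and Lindeberg's theorem. It is continuous in mean square by condition 2, and so has continuous paths. Equicontinuity follows.

Finally, for sums of independent, centred, uniformly bounded processes, a supremum that is bounded in probability has bounded expectation. This is Hoffmann-Jørgensen's inequality (van der Vaart and Wellner (1996), Appendix A.1). ∎

**PROOF OF LEMMA 2.3.** Taking $A$ large, we may suppose that $2n/A\le M\le An/2$ and that the points lie within $\eta/2$ of $x_0$. Given $\mathcal G$ these quantities are constants. Part (a) now follows from Lemma 2.1(b) and Lemma 2.2 with $x=\tau$.

For (b), a change of variables gives

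$$C_m(x,x')=\frac1m\sum_{i\le m}\frac{\varepsilon_m}{\varepsilon_{mi}}\int K(v)\,K\Big(v+\frac{x'-x}{\varepsilon_{mi}}\Big)f(x-\varepsilon_{mi}v)\,dv .$$

The terms with $i\le\delta m$ contribute $O(\delta)$. In the others, as $x\to x_0$, we may replace $f$ by $f(x_0)$ uniformly in $x'$, by the Schwarz inequality and dominated convergence.

In the recursive case $\varepsilon_m/\varepsilon_i-(i/m)^\gamma\to0$ uniformly over these terms. Moreover, $r\mapsto\rho_K(ru)$ is continuous on $(0,\infty)$ uniformly in $u$. In both cases, therefore,

$$C_m(x,x')=\sigma^2\rho\big((x'-x)/\varepsilon_m\big)+o(1)$$

uniformly in $x'$. The summands of $V_M$ are conditionally independent and bounded by $C(n\varepsilon)^{-1/2}$. Lindeberg's theorem and Lemma 2.1(b), (c) complete the proof. ∎

**PROOF OF THEOREM 2.1.** Combine the two parts of Lemma 2.3, with $k=1$. ∎

**PROOF OF THEOREM 2.2.** If (iii) holds, then Theorem 2.1 with $M=n$ and $\tau=\tau_n$ gives (i). Clearly (i) implies (ii).

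Suppose that (iii) fails, and put $n'=n-w$. Then for some $\delta>0$, along a subsequence,

$$P\Big(\max_{n'\le m\le n+w}|\tau_m-\tau_{n'}|>\delta\varepsilon\Big)\ge\delta .$$

Let $M$ be the first $m$ in this range with $|\tau_m-\tau_{n'}|>\delta\varepsilon$, and let $M=n+w$ if there is none. Then $M$ is a $\mathcal G$-measurable stopping time. Put $Z'=Z_{n'}(T_{n'})$ and $Z''=Z_M(T_M)$. Define a stopping time by $N=n'$ if $Z'\le0$, and $N=M$ otherwise.

By Lemma 2.3(a), $(Z',Z'')$ differs by $o_P(1)$ from $(Z_n(\tau_{n'}),Z_n(\tau_M))$. Pass to a further subsequence on which $\rho((\tau_M-\tau_{n'})/\varepsilon)$ converges in law, say to $\varrho$. By Lemma 2.3(b), $(Z',Z'')/\sigma$ converges to a mixture of standard bivariate normal laws with correlation $\varrho$. Hence

$$P\big(Z_N(T_N)\le0\big)=P(Z'\le0)+P(Z'>0,\ Z''\le0)\to\frac12+\frac{E\arccos\varrho}{2\pi}.$$

With probability at least $\delta$ we have $\varrho\le\sup_{|u|\ge\delta}\rho(u)<1$. The limit thus exceeds $\frac12$, and (ii) fails. ∎

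**PROOF OF COROLLARY 2.1.** Taylor's formula gives $|\mu_m(x)-f(x)|\le Cm^{-1}\sum_i\varepsilon_{mi}^2$. This is $O(\varepsilon_m^2)$, except in the recursive case with $\gamma\ge\frac12$, where it is $m^{-1+o(1)}$. In either case it is $o((m\varepsilon_m)^{-1/2})$. ∎

## Estimators of the Point

We next give examples of coarse estimators and evaluate condition (iii).

**LEMMA 3.1.** *Each of the following sequences is coarse.*

*(a) $T_m=x_0+m^{-1}\sum_{i\le m}\psi(X_i)+o(\varepsilon_m)$ almost surely, where $E\psi(X_1)=0$ and $\psi$ is Lipschitz near $x_0$.*

*(b) $T_m$ is the sample $p$th quantile, $x_0$ is the population $p$th quantile, and $m\varepsilon_m/\log^2m\to\infty$.*

*(c) $T_m\to x_0$ almost surely, and $T_m$ depends only on which dyadic intervals of length $2^{-k(m)}$ contain $X_1,\dots,X_m$, where $k(m)\uparrow\infty$ and $2^{-k(m)}/(\varepsilon_m\log m)\to\infty$.*

**REMARK 3.1.** Part (a) includes Carroll's case, $\psi=0$, and the sample mean for every bandwidth satisfying (A2). Part (c) covers any strongly consistent estimator computed from suitably binned data, for example an estimator of the mode, whatever its rate of convergence.

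The cell length in (2.1) cannot be reduced.

**LEMMA 3.2.** *Let $f$ be uniform on $[0,1]$ and $x_0=\frac12$. Use the kernel estimator with $K=1_{[-1/2,1/2]}$ and $\varepsilon_m=m^{-\gamma}$, $0<\gamma<1$. If $\ell=L\varepsilon\log n$ for a constant $L$, there is a function $\tau$ of the grouped data such that $\tau\to x_0$ but $Z_n(\tau)$ does not converge in law to $\mathcal N(0,\sigma^2)$.*

Now suppose that, almost surely,

$$T_m=x_0+S_m/m+O(m^{-3/4}\log m),\qquad S_m=\sum_{i\le m}\psi(X_i),\tag{3.1}$$

where $E\psi(X_1)=0$ and $0<\kappa^2=E\psi^2(X_1)<\infty$. This holds for the sample mean when the variance is finite. It holds for a sample quantile when $f$ has a bounded derivative near $x_0$ (Bahadur (1966)).

**THEOREM 3.1.** *Let $\{T_m\}$ be coarse and satisfy (3.1).*

*(a) (2.2) holds for $N=n$.*

*(b) Let $n^{1/2}\log^3n\le w=o(n)$. Then (2.2) holds for every $N$ with $P(|N-n|\le w)\to1$ if and only if $w=o(n^2\varepsilon^2)$.*

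*(c) (2.2) holds for every $N$ with $N/n\to1$ in probability if and only if $\liminf n\varepsilon^2>0$.*

*When the condition in (b) or (c) fails, (2.2) fails for some stopping time of the kind described.*

**PROOF OF LEMMA 3.1.** (a) Take $\eta$ so small that $\psi$ is Lipschitz on $U$. Let $\ell=\varepsilon\log^2n$ and $\tau_m=x_0+m^{-1}\sum E(\psi(X_i)\mid Y_i)$. The variables $\psi(X_i)-E(\psi(X_i)\mid Y_i)$ are independent, centred and bounded by $C\ell$. Kolmogorov's inequality gives

$$\max_{n/2\le m\le2n}|T_m-\tau_m|=O_P(\ell n^{-1/2})+o_P(\varepsilon)=o_P(\varepsilon).$$

(b) Let $F_m$ be the empirical distribution function, $\tilde F_m=E(F_m\mid\mathcal G)$ and $\tau_m=\tilde F_m^{-1}(p)$. By Lemma 2.1(a), on $E$ the function $\tilde F_m$ has a density at least $f(x_0)/4$ on $U$.

The difference $m(F_m-\tilde F_m)$ vanishes off $U$. On a cell $J$ it is, given $\mathcal G$, the centred counting process of $n_J(m)\le Cn\ell$ independent, identically distributed observations. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) and a union bound give, with probability tending to one,

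$$\max_{n/2\le m\le2n}\sup_x|F_m(x)-\tilde F_m(x)|\le C(\ell\log n/n)^{1/2}.$$

Since $F_m(T_m)=p+O(1/n)$ and $T_m\to x_0$ almost surely, a bound of the same order holds for $\max|T_m-\tau_m|$. It is $o(\varepsilon)$ if $\ell/(\varepsilon\log n)\to\infty$ slowly enough.

(c) Take $\ell=2^{-k(2n)}$ and $\tau_m=T_m$. ∎

**PROOF OF LEMMA 3.2.** Let $\tau$ be the midpoint of the cell $J$ with the largest count $n_J(n)$ among the $[n^{\gamma/2}]$ cells following $x_0$. Then $\tau\to x_0$.

By Stirling's formula, for large $n$ each count exceeds $n\ell+(\frac\gamma4n\ell\log n)^{1/2}$ with probability at least $n^{-\gamma/4}$. For multinomial counts, the probability that none exceeds a given level is at most the product of the individual probabilities (Mallows (1968)). So $n_J(n)$ exceeds this level with probability tending to one. Also $n_J(n)/(n\ell)\to1$ in probability, by (2.4).

Given the grouped data, the number of observations within $\varepsilon/2$ of $\tau$ is binomial with parameters $n_J(n)$ and $\varepsilon/\ell$. Thus $Z_n(\tau)$ is the sum of an asymptotically standard normal variable and

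$$(n_J(n)-n\ell)\,\frac{\varepsilon}{\ell}\,(n\varepsilon)^{-1/2}.$$

The latter is at least $(\gamma/(4L))^{1/2}$ with probability tending to one, while $\sigma^2=1$. ∎

**PROOF OF THEOREM 3.1.** Part (a) is Theorem 2.1 with $M=n$ and $\tau=\tau_n$. Since $\max_{m\le2n}|S_m|=O_P(n^{1/2})$, (3.1) gives

$$\max_{|m-n|\le w}\Big|T_m-T_n-\frac{S_m-S_n}n\Big|=O_P\big(wn^{-3/2}+n^{-3/4}\log n\big).\tag{3.2}$$

In the range of (b) this is $o_P(w^{1/2}/n)$. By Donsker's theorem, $nw^{-1/2}\max_{|m-n|\le w}|T_m-T_n|$ converges in law to a finite, strictly positive variable. So condition (iii) of Theorem 2.2 is equivalent to $w^{1/2}/n=o(\varepsilon)$. This proves (b).

If $N/n\to1$ in probability, then $P(|N-n|\le w)\to1$ for some $w$ in the range of (b). This gives sufficiency in (c). If $n\varepsilon^2\to0$ along a subsequence, apply (b) there with $w=\lceil\max(n^2\varepsilon^2,\,n^{1/2}\log^3n)\rceil$. The last assertion follows from Theorem 2.2(ii). ∎

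## The Fixed-Width Stopping Rule

In this section we assume (A4), that $\{T_m\}$ is coarse and satisfies (3.1), and that

$$\varepsilon_m=cm^{-\gamma},\qquad c>0,\quad 1/5<\gamma<1 .$$

By Lemma 3.1, the conditions on $T_m$ are met by sample quantiles and, when the variance is finite, by the sample mean.

Let $z=\Phi^{-1}(1-\alpha/2)$. Define $\nu=\nu(d)$ and $w=w(d)$ by

$$c\nu^{1-\gamma}=(z\sigma/d)^2,\qquad w=\frac{\nu d}{(1-\gamma)zf(x_0)},$$

and put $n=[\nu]$. Note that $w\asymp n^{(1+\gamma)/2}$. The following is Carroll's Stopping Rule 4.1, which is modelled on that of Chow and Robbins (1965).

**STOPPING RULE 4.1.** $N$ is the least $m\ge n_0$ for which $m\varepsilon_m\ge b(z/d)^2\hat f_m(T_m)$.

We suppose that $n_0\to\infty$ and $n_0=o(\nu)$. A fixed $n_0$ is also permitted if $\hat f_m(T_m)>0$ almost surely for all $m\ge n_0$. Put

$$Q_m=(z/d)\big(\hat f_m(T_m)-f(x_0)\big).$$

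The interval $\hat f_N(T_N)\pm d$ covers $f(x_0)$ exactly when $|Q_N|\le z$.

**DEFINITION 4.1.** Let $G$ be a continuous, centred, stationary Gaussian process with covariance $\rho$, and let $W$ be an independent two-sided Brownian motion. Put

$$\lambda^2=\frac{5\kappa^2\sigma}{2c^{5/2}f(x_0)},\qquad H(t)=G(\lambda W(t)),\qquad\Theta=\inf\{t\in\mathbb R:H(t)\le t\}.$$

**THEOREM 4.1.** *Under the assumptions of this section, $N/\nu\to1$ almost surely, and the following hold.*

*(a) If $\gamma<3/5$, then $((N-\nu)/w,\,Q_N)\xrightarrow{L}(\xi,\xi)$ with $\xi$ standard normal. The coverage probability tends to $1-\alpha$.*

*(b) If $\gamma=3/5$, then $((N-\nu)/w,\,Q_N)\xrightarrow{L}(\Theta,\Theta)$. The variable $\Theta$ is finite and has no atoms, and $P(\Theta\le x)>\Phi(x)$ for every $x$. The coverage probability tends to $P(|\Theta|\le z)$.*

*(c) If $\gamma>3/5$, then $(N-\nu)/w$ and $Q_N$ tend to $-\infty$ in probability. The coverage probability tends to zero.*

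**REMARK 4.1.** Carroll's Lemmas 4.2 and 4.4 obtain coverage, and normality of the stopping rule, from a normal limit assumed for all $N$ with $N/n\to1$. By Theorem 3.1(c) that assumption is false here when $\gamma>1/2$. The conclusions nevertheless survive for $\gamma<3/5$, because this particular $N$ lies in a narrow window. Xu and Martinsek (1995) used sharp control of a stopping rule in a similar way, to make up for the failure of Anscombe's condition for confidence bands.

For $\gamma>3/5$ the point $T_m$ crosses many bandwidths during the window, and the rule stops where the density is badly underestimated.

**PROOF OF THEOREM 4.1.** The stopping inequality can be written

$$Q_m\le t_m:=\frac{zf(x_0)}d\Big\{\Big(\frac m\nu\Big)^{1-\gamma}-1\Big\},$$

and $t_m=(1+o(1))(m-\nu)/w$ as $m/\nu\to1$.

By (3.1) and the law of the iterated logarithm, $(m\varepsilon_m)^{1/2}(T_m-x_0)\to0$ almost surely. Corollary 2.1 and the last assertion of Lemma 2.1 then give, almost surely as $m\to\infty$,

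$$(m\varepsilon_m)^{1/2}\big(\hat f_m(T_m)-f(x_0)\big)=Z_m(T_m)+o(1)=O\big((\log m)^{1/2}\big).$$

In particular $\hat f_m(T_m)\to f(x_0)$, so $N$ is finite and tends to infinity. The stopping inequality at $N$ gives $\liminf N/\nu\ge1$. Hence $N>n_0$ eventually, and

$$Q_N\le t_N,\qquad Q_{N-1}>t_{N-1}.\tag{4.1}$$

It follows that $N/\nu\to1$, and then that $N-\nu=O(w(\log n)^{1/2})$ almost surely. With $w'=[w\log n]$ we therefore have

$$P(|N-n|<w')\to1,\qquad\max_{|m-n|\le w'}|Q_m-Z_m(T_m)/\sigma|\to0\ \text{ almost surely}.\tag{4.2}$$

*Part (a).* Here $(1+\gamma)/2<2-2\gamma$, so $w'=o(n^2\varepsilon^2)$. By the proof of Theorem 3.1(b), condition (iii) of Theorem 2.2 holds for the window $w'$. By Lemma 2.3(a), both $Q_N$ and $Q_{N-1}$ equal $Z_n(\tau_n)/\sigma+o_P(1)$, which is asymptotically standard normal. Since $t_N-t_{N-1}=O(1/w)$, (4.1) gives $t_N-Q_N\to0$ in probability. This proves (a).

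*Part (c).* Fix $L>0$ and $k$, and let $m_j=n-\lceil(L+j/k)w\rceil$ for $j=1,\dots,k$. By (3.2), for $j\ne l$ the variable $nw^{-1/2}(T_{m_j}-T_{m_l})$ has a nondegenerate normal limit. Since $w^{1/2}/(n\varepsilon)\to\infty$, we get $|\tau_{m_j}-\tau_{m_l}|/\varepsilon\to\infty$ in probability.

Lemma 2.3 and (4.2) now show that the $Q_{m_j}$ are asymptotically independent standard normal variables. Therefore

$$\limsup P(N>n-Lw)\le\limsup P(Q_{m_j}>t_{m_j}\text{ for all }j)\le\Phi(L+1)^k .$$

Letting $k\to\infty$ shows that $(N-\nu)/w\to-\infty$ in probability. The same is true of $Q_N$, because $Q_N\le t_N$.

*Part (b).* Now $\kappa w^{1/2}/(n\varepsilon)\to\lambda$. By (3.2) and coarseness,

$$\max_{|m-n|\le w'}\big|T_m-\tau_n-(S_m-S_n)/n\big|=o_P(\varepsilon).\tag{4.3}$$

So the $\mathcal G$-measurable process $W_d(t)=(\tau_{n+[tw]}-\tau_n)/\varepsilon$ converges in law to $\lambda W$. By Lemmas 2.1–2.3, $G_d(u)=Z_n(\tau_n+u\varepsilon)/\sigma$ converges in law to $G$ conditionally on $\mathcal G$. Both statements refer to uniform convergence on compact sets. The pair therefore converges jointly, with independent limits.

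By (4.2), Lemma 2.1(b) and Lemma 2.2, $Q_{n+[tw]}-G_d(W_d(t))\to0$ in probability, uniformly on compact sets. Hence

$$Q_{n+[tw]}\xrightarrow{L}H(t)\quad\text{uniformly on compact sets}.\tag{4.4}$$

We next exclude early stopping. Let $I_j$ be the set of $m$ with $2^jw\le n-m\le\min(2^{j+1}w,w')$. Kolmogorov's inequality gives

$$P\Big(\max_{m\in I_j}|S_m-S_n|/n>2^{2j/3}\varepsilon\Big)\le C2^{-j/3}.$$

The set $|x-\tau_n|\le2^{1+2j/3}\varepsilon$ is covered by $C2^{2j/3}$ intervals of length $\varepsilon$ with $\mathcal G$-measurable centres. Work on $E\cap\{|\tau_n-x_0|\le\eta/4\}$. By the moment bound in Lemma 2.2 and Markov's inequality, the conditional probability that $|V_m(x)|\ge\sigma2^{j-1}$ for some such $x$ and some $m\in I_j$ is at most $C2^{2j/3}2^{-j}=C2^{-j/3}$.

Stopping at $m\in I_j$ requires $Q_m\le-2^j(1-o(1))$. By (4.2), (4.3) and Lemma 2.1(b), this forces one of the two events just bounded, except on a single event of vanishing probability that does not depend on $j$. Summing over $j\ge j_0$,

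$$\limsup P(N\le n-2^{j_0}w)\le C2^{-j_0/3}.\tag{4.5}$$

The same two estimates, applied to $W$ and $G$, show that almost surely $|H(t)|<|t|/2$ for all large $|t|$. Thus $\Theta$ is finite, and $H(\Theta)=\Theta$ by continuity.

The process $H$ is stationary, since $G$ is stationary and $W$ has stationary increments. Consequently $\Theta_y=\inf\{t:H(t)\le t-y\}$ has the law of $\Theta+y$. As $y\downarrow0$, $\Theta_y$ decreases to $\inf\{t:H(t)<t\}$. This limit is at least $\Theta$ and has the same law, so it equals $\Theta$ almost surely.

The first passage time is therefore almost surely continuous under locally uniform perturbations of the path and of the boundary. Together with (4.4) and (4.5), this gives the joint convergence in (b).

Each $H(x)$ is standard normal, so $P(\Theta=x)\le P(H(x)=x)=0$. Finally,

$$P(\Theta\le x)\ge P(H(x)\le x)+P\big(H(x)>x,\ H(x-1)\le x-1\big)>\Phi(x),$$

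because, given $W$, the correlation of $H(x)$ and $H(x-1)$ is almost surely less than one. ∎
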